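# Conditioning the Learning Rate on the Direction in Evolution Strategies: Worst-Case Rates on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much an isotropic Evolution Strategy with recombination can gain when the learning rate of the mean is chosen after inspecting the objective function along the mean shift direction. We consider the worst case over convex quadratics in dimension $n$ with condition number at most $K$, for population size $\lambda$. The inspection is free, and rules may be tuned to the function and use the whole past.

Let $L=\ln K$. When $(\lambda+L)L$ is at most a small multiple of $n$, we prove that the optimal convergence rate per evaluation is $\exp\big(\sqrt{(\lambda+L)L^3/n}\big)/(nK)$, up to absolute constants in front and in the exponent. For learning rates chosen before the direction, the same formula holds with $\lambda$ in place of $\lambda+L$. In this sense, conditioning is worth $\ln K$ additional offspring. Perfect line search obtains none of this gain: its rate is of order $1/(nK)$.

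When $\lambda L\ln n\ll n\ll L^2$, we determine the exact exponents. The optimal rate is $K^{-1/2+o(1)}$ with conditioning, even for two offspring. It is $K^{-1+o(1)}$ without conditioning or with perfect line search.

## CCS CONCEPTS

• **Theory of computation → Bio-inspired optimization**; **Convex optimization**.

## KEYWORDS

Evolution Strategy, learning rate, line search, condition number, convergence rate

## 1 INTRODUCTION

Evolution Strategies (ES) minimize a function $f:\mathbb R^n\to\mathbb R$ by ranking random perturbations of a current mean. Given the mean $X_t$ and a step-size $\sigma_t>0$, the isotropic $(\mu/\mu,\lambda)$-ES draws independent vectors $U^1_{t+1},\dots,U^\lambda_{t+1}\sim\mathcal N(0,I_n)$. With $\varphi$ the permutation that sorts the values $f(X_t+\sigma_tU^i_{t+1})$ increasingly, it sets

$$X_{t+1}=X_t+\kappa_{t+1}\sigma_tS_{t+1},\qquad S_{t+1}=\sum_{i=1}^\mu w_iU_{t+1}^{\varphi(i)},\tag{1}$$

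where $\kappa_{t+1}\ge0$ is the learning rate.

Learning rates other than one go back to rescaled mutations [9, 19], and their quality gain on quadratics is analyzed in [2]. Gissler, Auger and Hansen [12] asked how much more is gained when $\kappa_{t+1}$ is *conditioned* on the direction $S_{t+1}$. On the sphere function, they measured at most about 70% over $\kappa=1$ for a free and perfect line search, against 50% for the best constant learning rate.

We study their question on the class $\mathcal Q(n,K)$ of functions $f(x)=\frac12x^\top Hx$ whose Hessian has its spectrum in $[1/K,1]$. Let $\mathcal F_t$ denote the past, including any auxiliary randomness. A *rule* chooses an $\mathcal F_t$-measurable step-size $\sigma_t$ and a learning rate $\kappa_{t+1}$. It may be designed for the given $f$. We call it

- *unconditioned* if $\kappa_{t+1}$ is $\mathcal F_t$-measurable;
- *conditioned* if $\kappa_{t+1}$ may also depend on the function $\kappa\mapsto f(X_t+\kappa\sigma_tS_{t+1})$;
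- *monotone* if it is conditioned and $f(X_{t+1})\le f(X_t)$ always holds, as with perfect line search.

We charge $\lambda$ evaluations per iteration and consider

$$-\frac1{\lambda t}\ln\frac{\|X_t\|}{\|X_0\|}.\tag{2}$$

A rule *achieves* a rate if the lower limit of (2) is almost surely at least this rate. For each class of rules, we take the supremum of the achievable rates, and then the infimum over $f\in\mathcal Q(n,K)$ and $X_0\ne0$. This defines $\mathrm{CR}^{\rm unc}$, $\mathrm{CR}^{\rm cond}$ and $\mathrm{CR}^{\rm mon}$. With

$$L=\ln K,\qquad\Theta(\ell)=\sqrt{\ell L^3/n},$$

Theorems 2.5 and 3.4 give the following bounds, where $c,C>0$ are absolute constants.

| Rules | Lower bound on $nK\cdot\mathrm{CR}$ | Upper bound on $nK\cdot\mathrm{CR}$ | Range |
|---|---|---|---|
| monotone | $c$ | $C$ | $\lambda+L\le cn$ |
| unconditioned | $c\,e^{c\Theta(\lambda)}$ | $Ce^{C\Theta(\lambda)}$ | $\lambda L\le cn$ |
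| conditioned | $c\,e^{c\Theta(\lambda+L)}$ | $Ce^{C\Theta(\lambda+L)}$ | $(\lambda+L)L\le cn$ |

For $\lambda L\ln n\ll n\ll L^2$, Corollary 4.3 shows that conditioning gains a factor of exactly $K^{1/2+o(1)}$.

The gain comes from rare, very long steps that may increase $f$. Because they are rare, a conditioned rule can afford to set $\kappa=0$ until an unusually steep direction appears. Waiting $K^\varepsilon$ iterations yields a direction as accurate as one recombined from a population of order $\varepsilon\ln K$.

Previous results for isotropic search mostly concern particular rules. Random pursuit achieves a rate of order $1/(nK)$ [20], the (1+1)-ES with success-based step-size can slow down in proportion to $K$ [14, 17], and [15] proves lower bounds on the running time of hit-and-run search. Recent convergence results for rank-based recombination are [11, 22]. With momentum, which (1) excludes, random search reaches the order $1/(n\sqrt K)$ [18].

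For exact gradients, acceleration by step-sizes alone is due to Young [23]. Our schedule borrows from recursive orderings of Chebyshev steps [1, 16], the silver schedule [4] and nested polynomial iterations [5]. Long steps with stochastic gradients are studied in [6, 7]. Logarithmic potentials are used to analyze gradient methods in [3, 21]. The classical $\sqrt K$ barrier for Krylov methods does not cover our setting, because $n$ can be polylogarithmic in $K$, and $n$ exact gradient steps suffice when the spectrum is known.

The paper is organized as follows. Section 2 constructs the rules. Section 3 proves the upper bounds of the table. Section 4 proves the square root barrier, and Section 5 discusses the results.

**Notations.** We assume $\lambda\ge2$, $K\ge3$, $\lambda+L\le n$, and

**(A1)** $\mu=\lfloor\lambda/2\rfloor$, the weights $w_1\ge\dots\ge w_\mu>0$ sum to one, and $\mu_{\rm w}:=(\sum_iw_i^2)^{-1}\ge\lambda/10$.

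Equal weights and the logarithmic weights of [12] satisfy (A1). We write $\mathcal N^{i:\lambda}$ for the order statistics of $\lambda$ independent standard normal variables and set $c_{\rm w}=-\sum_iw_i\mathbb E\mathcal N^{i:\lambda}$. The absolute constants $c,C$ may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$.

## 2 ACHIEVABLE CONVERGENCE RATES

In this section $\sigma_t=\alpha\|X_t\|$, as in [12], with $\alpha>0$ small. By rotation invariance, we may take $H=\operatorname{diag}(a_1,\dots,a_n)$.

### 2.1 Plain and Selective Steps

Let $x\neq0$ be the current mean, $g=Hx$ and $s=-\langle g,S\rangle/\|g\|$. We use two kinds of *steps of gain* $h>0$.

- A *plain step* is one iteration with $\kappa\sigma=h\|g\|/c_{\rm w}$.
- A *selective step* with parameter $\Lambda>0$ sets $\kappa=0$ until an iteration has $s\ge\sqrt{2\Lambda/\mu_{\rm w}}$. In that iteration it sets $\kappa\sigma=h\|g\|/s$.

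Plain steps are unconditioned. Selective steps depend on the direction only through the slope of $f$ along it.

**Lemma 2.1.** *For $\alpha$ small enough, independently of $x$, the mean $X'$ after a step of gain $h$ satisfies*

$$\mathbb E[X']_i^2\le(1-ha_i)^2[x]_i^2+h^2\|g\|^2/\ell\qquad(1\le i\le n),\tag{3}$$

*with $\ell=\ell_0:=\lambda/40$ for a plain step and $\ell=\Lambda$ for a selective step. Each iteration of a selective step is accepted with probability at least $c\,8^{-\Lambda}$.*

*Proof.* Suppose first that the samples are ranked by $\mathcal N^i=\langle g,U^i\rangle/\|g\|$. Then $S=-sg/\|g\|+\xi$, where $s=-\sum_iw_i\mathcal N^{i:\lambda}$ and $\xi$ is an independent centered Gaussian vector on $g^\perp$ with variance $1/\mu_{\rm w}$ in each direction. Sorting is 1-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}s\le1/\mu_{\rm w}$.

Both steps therefore have mean $x-hg$. Their covariances are at most $h^2\|g\|^2I_n$ divided by $c_{\rm w}^2\mu_{\rm w}$ and by $2\Lambda$, respectively. Comparing with equal weights and grouping the samples in pairs gives $c_{\rm w}\ge-\mathbb E\min(\mathcal N^1,\mathcal N^2)=\pi^{-1/2}$. Hence $c_{\rm w}^2\mu_{\rm w}>\ell_0$, and (3) holds with a slack proportional to $\|g\|^2$.

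By rearrangement, $s\ge-\sum_iw_i\mathcal N^i$. The acceptance probability is thus at least $\mathbb P(\mathcal N^1\ge\sqrt{2\Lambda})\ge c\,8^{-\Lambda}$.

The true ranking sorts the numbers $\mathcal N^i$ perturbed by at most $\alpha K\|U^i\|^2/2$. The two rankings agree with probability tending to one as $\alpha\to0$, uniformly in $x$. Under both, $\|X'\|/\|x\|$ is bounded by a fixed multiple of $1+\max_i\|U^i\|$. The acceptance probabilities therefore differ by $o(1)$, and the second moments by $o(1)\|x\|^2\le o(1)K^2\|g\|^2$. The slack absorbs this difference. □

### 2.2 The Schedule

Fix $\Lambda\in[0,L]$. Set $\ell=\max(\ell_0,\Lambda)$ and $N=n/\ell\ge1$. We measure the spectrum near $1/\tau$ by

$$D(\tau)=\frac1\ell\sum_{i=1}^n\min\{(\tau a_i)^{1/2},(\tau a_i)^{-1/2}\}\le N.$$

We build words $B_j$ of gains, with length $T_j$ and an associated *time* $\tau_j$. The word $B_0$ consists of $T_0\ge5$ *base steps* of gain $5/T_0$. Each has time $1/T_0$, and $\tau_0=1$. Writing powers for repetition, let

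$$Z_j=B_0^{2^j}B_1^{2^{j-1}}\cdots B_{j-1}^2\;B_j^4\;B_{j-1}^2\cdots B_1^{2^{j-1}}B_0^{2^j},\tag{4}$$

and let $z_j$ be the sum of the times of its factors. In particular $Z_0=B_0^4$.

Fix a threshold $D_0>0$. Level $j$ is *active* if $j\ge\Lambda$ and $D(\tau_j)\le D_0$. Otherwise it is *idle*, and we set $B_{j+1}=Z_jZ_j$ and $\tau_{j+1}=2z_j$. At an active level we insert $m$ *long steps of level $j$*:

$$B_{j+1}=Z_j\,(\theta_1\tau_j)\,Z_j\,(\theta_2\tau_j)\cdots(\theta_m\tau_j)\,Z_j.$$

We use one of two designs throughout.

- **Design I.** Here $m=1$, $\theta_1=\theta\in(0,1]$ and $\tau_{j+1}=2z_j+\theta\tau_j/5$.
- **Design II.** For an integer $R\ge250$, we take $m=5(R-1)$ and $\tau_{j+1}=R^2\tau_j/10$. The $\theta_i$ are the numbers $\sin^{-2}(l\pi/R)$, $1\le l<R$, each repeated five times.

By induction, $\tau_{j+1}\ge8\tau_j$ and $T_{j+1}\ge8T_j$. Moreover $4\tau_j\le z_j\le5\tau_j$, and $Z_j$ has length at most $5T_j$. Summing two geometric series gives $\sum_jD(\tau_j)\le4N$, so

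$$\#\{\text{idle levels}\}\le\Lambda+1+4N/D_0.\tag{5}$$

Let $J$ be the first index with $\tau_J\ge K$. The rule repeats $B_J$ forever. Base steps are plain. Long steps are selective if $\Lambda>\ell_0$ and plain otherwise.

We write $\bar\theta=\max_i\theta_i$. Constants $C_*$ are absolute in Design I and depend only on $R$ in Design II.

A *block* is a base step or an occurrence of some $B_j$ in this recursion. Two blocks are nested or disjoint. The time of a block is at least the total time of any disjoint family of its sub-blocks.

**Lemma 2.2.** *A block $B$ of time $\tau$ satisfies $\prod_{h\in B}|1-ha|\le(1+\tau a)^{-5}$ for all $a\in[0,1]$.*

*Proof.* For $ha\le1$ we have $1-ha\le(1+ha/5)^{-5}$. This settles base steps. The bound is preserved under concatenation when times are added, so only active levels remain.

In Design I, the same inequality settles the case $ha\le1$, where $h=\theta\tau_j$. If $ha>1$, put $u=z_ja\ge4ha$. Then $(1+u)^2\ge\frac u3(1+3u)\ge ha(1+\tau_{j+1}a)$, and we take fifth powers.

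In Design II, put $u=\tau_ja$. The long steps contribute $Q(u)^5$, where

$$Q(u)=\prod_{l=1}^{R-1}\Big(1-\frac u{\sin^2(l\pi/R)}\Big),\qquad Q(\sin^2\phi)=\frac{\sin^2R\phi}{R^2\sin^2\phi}.$$

There are at least $R$ copies of $Z_j$. It therefore suffices to show $|Q(u)|(1+4u)^{-R}\le(1+R^2u/10)^{-1}$.

- For $u\le\sin^2(\pi/R)$, all factors lie in $[0,1]$ and the first one gives the bound.
- For $\sin^2(\pi/R)\le u\le1$, we have $Q(u)\le1/(R^2u)$ and $R^2u\ge4$.
- For $u>1$, the identity $\prod_l\sin(l\pi/R)=R2^{1-R}$ gives $|Q(u)|\le(4u)^{R-1}/R^2$. □

### 2.3 Propagation of the Sampling Noise

Write $B_J^k=h_1\cdots h_T$. For $0\le s<t\le T+1$, let

$$P_{s,t}(a)=\prod_{s<r<t}(1-h_ra),\qquad q(s,t)=\frac1\ell\sum_ia_i^2P_{s,t}(a_i)^2.$$

Let $\Delta(s,t)=\Delta(t,s)$ be one plus the total time of the maximal blocks contained in the open interval $(s,t)$. It is nondecreasing in the interval. Let $b(s,t)$ be the number of copies of $B_J$ in this interval. Finally, put $F(\tau)=(D(\tau)+\sqrt{D(\tau)})/\tau^2$. The definition of $D$ gives

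$$u^{-5/2}F(\tau)\le F(u\tau)\le u^{-3/2}F(\tau)\qquad(u\ge1).\tag{6}$$

**Lemma 2.3.** *With $\bar q(s,t)=C_*F(\Delta(s,t))$ for a suitable $C_*\ge1$,*

$$q(s,t)\le4^{-b(s,t)}\Big(\bar q(s,t)+\sum_{s<v<t}\bar q(s,v)\,h_v^2\,\bar q(v,t)\Big).$$

*Proof.* Call a step in $(s,t)$ *loose* if it belongs to no block contained in $(s,t)$. Loose steps are long. There are at most $2m$ of each level $j$, because at most two copies of $B_{j+1}$ meet the interval without lying in it. Let $v$ be a loose step of highest level. If there is none, omit the terms with $h_v$ below.

Consider another loose step $r$, of level $j$. The copy of $Z_j$ adjacent to $r$ on the side of $v$ contains no step of level at least $j$, so it lies between $r$ and $v$. Its four central copies of $B_j$ are maximal blocks of $(s,t)$. Different loose steps receive different blocks in this way.

By Lemma 2.2, each maximal block of time $\tau$ supplies five factors $(1+\tau a)^{-1}$. We spend one factor of each block on the loose steps. The step $r$ then contributes $|1-h_ra|(1+\tau_ja)^{-4}$. This is at most $\max(1,\bar\theta)$, and it is at most one unless $1/\bar\theta<\tau_ja<\bar\theta$. Only $C_*$ levels are exceptional, so the product over $r\neq v$ is at most $C_*$.

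A second factor gives $2^{-b(s,t)}$, since $\tau_Ja\ge1$ for $a\ge1/K$. The last three give at most $8(1+a\Delta)^{-3}$, where $\Delta=\Delta(s,t)$. Hence

$$|P_{s,t}(a)|\le C_*2^{-b(s,t)}(1+h_va)(1+a\Delta)^{-3}.$$

Both $u^2(1+u)^{-6}$ and $u^4(1+u)^{-6}$ are at most $\min(u^{1/2},u^{-1/2})$. Therefore

$$q(s,t)\le C_*4^{-b(s,t)}D(\Delta)\big(\Delta^{-2}+h_v^2\Delta^{-4}\big).$$

We conclude with $D(\Delta)\Delta^{-4}\le F(\Delta)^2\le F(\Delta(s,v))F(\Delta(v,t))$. □

The next proof uses a discrete form of the "3G" argument from perturbation theory, see for example [10].

**Lemma 2.4.** *There is $C_*$ such that, if*

$$T_0\ge C_*n/\lambda\quad\text{and}\quad\bar\theta^2\big(D_0+\sqrt{D_0}\big)\le1/C_*,\tag{7}$$

*then for small $\alpha$ the rule achieves the rate $c/(\lambda T_J)$.*

*Proof.* Let $\|X_0\|=1$. Let $G_t$ be $\mathbb E\|HX\|^2/\ell$ just before step $t$. Put $\upsilon_t=h_t^2$ for long steps and $\upsilon_t=h_t^2\ell/\ell_0$ for base steps. Iterating (3) gives

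$$G_t\le q(0,t)+\sum_{0<s<t}G_s\,\upsilon_s\,q(s,t).$$

We expand $G_{T+1}$ as a sum over increasing paths from $0$ to $T+1$ and apply Lemma 2.3 to each jump. An interior point of a path breaks at most one copy of $B_J$, which costs a factor 4. After Lemma 2.3 is applied, each interior point is either an original one or an inserted point $v$. Thus

$$G_{T+1}\le4^{-k}\sum_{0=t_0<\dots<t_p=T+1}\ \prod_{i=1}^p\bar q(t_{i-1},t_i)\prod_{i=1}^{p-1}5\upsilon_{t_i}.\tag{8}$$

Give level $-1$ to base steps and level $J-1$ to the positions $0$ and $T+1$. We claim that, for a constant $A$ of type $C_*$,

$$\min\{\bar q(s,r),\bar q(r,t)\}\le A\,\bar q(s,t)\qquad(s<r<t),\tag{9}$$

$$\sum_{\substack{1\le r\le T,\ r\ne s\\ \operatorname{level}(r)\le\operatorname{level}(s)}}5\upsilon_r\,\bar q(s,r)\le\frac1{8A}\qquad(0\le s\le T+1).\tag{10}$$

*Proof of (9).* At most one maximal block of $(s,t)$ contains $r$. Either it has time at most one, or it is some $B_{j+1}$. In the second case it contains a copy of $B_j$ avoiding $r$, and $\tau_{j+1}\le C_*\tau_j$. Hence $\Delta(s,t)\le C_*\max\{\Delta(s,r),\Delta(r,t)\}$, and (6) applies.

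*Proof of (10).* The $l$-th base step on either side of $s$ has $\Delta\ge1+(l-1)/T_0$. Since $F(\Delta)\le2N/\Delta^2$, base steps contribute at most $C_*n/(\ell_0T_0)$.

Now let $s$ have level $j\ge0$, and let $i\le j$ be active. On each nonempty side of $s$, the word begins with $Z_j$. By (4), at least $2^{j-i}$ copies of $B_i$ precede the first step of level $i$. Another copy separates any two such steps. The $l$-th of them therefore has $\Delta\ge(2^{j-i}+l-1)\tau_i$. By (6), level $i$ contributes at most

$$C_*\bar\theta^2\tau_i^2F(\tau_i)\sum_{l\ge2^{j-i}}l^{-3/2}\le C_*\bar\theta^2\big(D_0+\sqrt{D_0}\big)2^{-(j-i)/2}.$$

Summing over $i$ and using (7) proves (10).

*The path sum.* Let $q^*(s,t)$ be the sum of the weights in (8) over the paths from $s$ to $t$ whose interior levels are at most those of both $s$ and $t$. We show $q^*\le2\bar q$ by induction on $t-s$. Split a path at its first interior point $r$ of highest level. Both parts are of the same type, so

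$$q^*(s,t)\le\bar q(s,t)+4\sum_r\bar q(s,r)\,5\upsilon_r\,\bar q(r,t).$$

By (9), $\bar q(s,r)\bar q(r,t)\le A\bar q(s,t)(\bar q(s,r)+\bar q(r,t))$. Then (10) completes the induction.

Consequently $G_{T+1}\le C_*F(1)4^{-k}$. Together with (3), this bounds the expected maximum of $\|X\|^2$ during the $(k+1)$-th copy of $B_J$ by $4^{-k}$ times a factor independent of $k$. By the Borel–Cantelli lemma, this maximum is almost surely below $2^{-k}$ for large $k$.

*Waiting times.* Each long step of level $j$ is followed by its own copy of $Z_j$, so $B_J$ has at most $8^{-j}T_J$ of them. Active levels satisfy $j\ge\Lambda$, so there are at most $C8^{-\Lambda}T_J$ long steps in all. By Lemma 2.1, their durations are dominated by independent geometric variables of mean $C8^\Lambda$. Almost surely, $k$ copies thus take at most $CkT_J$ iterations for large $k$. □

### 2.4 Convergence Rates

**Theorem 2.5.** *Assume (A1) and $\lambda+L\le n$. Perfect line search with small $\alpha$ achieves the rate $c/(nK)$ on every $f\in\mathcal Q(n,K)$. Moreover,*

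$$\mathrm{CR}^{\rm unc}\ge\frac c{nK}e^{c\min\{\Theta(\lambda),L\}},\qquad\mathrm{CR}^{\rm cond}\ge\frac c{nK}e^{c\min\{\Theta(\lambda+L),L\}}.\tag{11}$$

*For every $\eta\in(0,1)$ there is $C_\eta$ such that*

$$(\lambda+L)L\ge C_\eta n\quad\Longrightarrow\quad\mathrm{CR}^{\rm cond}\ge\frac1{C_\eta\,nK^{1/2+\eta}}.\tag{12}$$

*Proof.* By (3), a plain step of gain $h=1/(1+n/\ell_0)$ gives

$$\mathbb Ef(X')\le f(x)-h\|g\|^2/2\le(1-h/K)f(x).$$

Perfect line search does at least as well from every $x$. The first claim follows by Borel–Cantelli.

*Proof of (11).* We use Design I, with $\Lambda=0$ for the unconditioned rule and $\Lambda=L/20$ for the conditioned one. Take $D_0=1+40N/L$, $\theta=c/\sqrt{D_0}$ and $T_0=\lceil Cn/\lambda\rceil$, so that (7) holds. As $\tau_{j+1}\le11\tau_j$, we have $\tau_J\le11K$ and $J\ge L/\ln11$. By (5), at least $J/2-1$ of the levels below $J$ are active.

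Define $t_0=1$ and

$$t_{j+1}=8t_j+4\sum_{l=1}^j2^lt_{j-l}.$$

Induction gives $T_j+1\le(T_0+1)t_j$. The times $\tau_j$ obey the same recursion, except that $8$ becomes $8(1+\theta/40)$ at active levels.

To compare them, run a Markov chain from $J$ down to $0$. It moves from $j+1$ to $j$ with probability $8t_j/t_{j+1}$. For $1\le l\le j$, it moves from $j+1$ to $j-l$ with probability $4\cdot2^lt_{j-l}/t_{j+1}\le4^{-l}/2$. Let $V$ count the active $j$ for which the move $j+1\to j$ occurs. The recursions give $\tau_J/t_J=\mathbb E(1+\theta/40)^V$.

A given edge is jumped over with probability at most $\sum_{l\ge1}(l+1)4^{-l}/2<1/2$. Thus $\mathbb EV\ge J/4-1/2$, and Jensen's inequality yields $T_J\le C(n/\lambda)Ke^{-c\theta L}$. Since $\theta L\ge c\min\{\Theta(\ell),L\}$, Lemma 2.4 gives (11).

*Proof of (12).* We use Design II, with $R$ so large that $30R\le(R^2/10)^{(1+\eta)/2}$. Take $\Lambda=\eta L/10$. Choose $T_0=\lceil C_*n/\lambda\rceil$ and $D_0=D_0(R)$ to satisfy (7).

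An active level multiplies the length by at most $30R$ and the time by $R^2/10$. An idle level multiplies the length by at most 10. By (5),

$$T_J\le T_0\,(R^2K)^{(1+\eta)/2}\,10^{\Lambda+1+4N/D_0}.$$

Here $N\le Cn/(\eta(\lambda+L))\le CL/(\eta C_\eta)$. For large $C_\eta$, the last factor is at most $10K^{\eta/2}$, and Lemma 2.4 concludes. □

## 3 LIMITS OF LEARNING RATE ADAPTATION

We now consider *staircase functions*. For an integer $J\ge1$, the Hessian has eigenvalues $a_j=K^{-j/J}$, $0\le j\le J$. Their multiplicities are $d_j=d:=\lfloor n/(2J)\rfloor$ for $j\ge1$ and $d_0=n-Jd\ge n/2$. We assume $d\ge C\lambda$. A subscript $j$ denotes the component in the $j$-th eigenspace, and we start from a point with all components nonzero.

We condition on $\mathcal F_t$ and write $x=X_t$ and $g=Hx$. Let $U\in\mathbb R^{n\times\lambda}$ be the matrix of samples, and set

$$M_j=U_j^\top U_j,\qquad\vartheta_j=\frac{M_j^{-1/2}U_j^\top x_j}{\|x_j\|},\qquad c_j=\frac{\|g_j\|}{\|g\|},\qquad\beta=\frac{U^\top g}{\|g\|}=\sum_jc_jM_j^{1/2}\vartheta_j.$$

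For $z\in\mathbb R^\lambda$,

$$f(x+Uz)=f(x)+\|g\|\langle\beta,z\rangle+\tfrac12z^\top\Big(\sum_ja_jM_j\Big)z.$$

Every conditioned rule therefore has the form

$$X_{t+1}=x+Uy,\qquad y\text{ a function of the past, of }\beta\text{ and of }\textstyle\sum_ja_jM_j.\tag{13}$$

For an unconditioned rule, $\|y\|$ is in addition $\mathcal F_t$-measurable.

We recall standard facts on Gaussian matrices. The vector $\vartheta_j$ is independent of $M_j$, with density proportional to $(1-\|\vartheta\|^2)^{(d_j-\lambda-2)/2}$ on the unit ball. The variable $\Gamma_j=\|\vartheta_j\|^2/(1-\|\vartheta_j\|^2)$ is a ratio of independent chi-squares with $\lambda$ and $d_j-\lambda$ degrees of freedom. For $s\ge1$, by [13, Section 10.1],

$$\mathbb P\big(\|U_j\|\ge\sqrt{d_j}+\sqrt\lambda+s\big)\le e^{-s^2/2},\qquad\mathbb P\Big(\|M_j^{-1/2}\|\ge\frac{e\sqrt{d_j}\,s}{d_j-\lambda+1}\Big)\le s^{-(d_j-\lambda+1)}.$$

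Let $\chi_j=\max\{\|M_j\|/d_j,\ d_j\|M_j^{-1}\|\}\geq1$. Call an even integer $p\ge2$ *admissible* if $C(\lambda+p)\le d$. For such $p$, these facts give

$$\|\chi_j\|_p\le C,\qquad\|\Gamma_j\|_p\le C(\lambda+p)/d_j.\tag{14}$$

We study $\Delta_j=\ln(\|x_j+U_jy\|^2/\|x_j\|^2)$. Projection onto the range of $U_j$ gives, for every $y$,

$$\Delta_j\ge\ln(1-\|\vartheta_j\|^2)\ge-\Gamma_j.\tag{15}$$

In particular, all components stay nonzero.

**Lemma 3.1.** *Let $\omega_j\ge0$ be fixed weights with sum $\Omega>0$. Suppose that at every iteration $\sum_j\omega_j\Delta_j\ge Y$, where $\mathbb E[Y|\mathcal F_t]\ge-B$ and $\mathbb E[Y^2|\mathcal F_t]$ is uniformly bounded. Then the upper limit of (2) is almost surely at most $B/(2\lambda\Omega)$.*

*Proof.* We may replace $Y$ by its conditional expectation given $\mathcal F_{t+1}$. The strong law for martingales gives $\liminf t^{-1}\sum_j\omega_j\ln\|X_{t,j}\|^2\ge-B$. The sum is at most $\Omega\ln\|X_t\|^2$. □

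### 3.1 What the Samples Reveal About One Eigenspace

Let $\mathcal G$ be generated by $\mathcal F_t$, $\beta$ and all the $M_j$. It contains everything that the rule can use. Define

$$v_j=\frac{\|y\|\sqrt{d_j}}{\|x_j\|},\qquad r_j=c_jv_j=\frac{\|y\|}{\|g\|}a_j\sqrt{d_j},\qquad\Xi_j=\frac{2\sqrt{d_j}}{c_j}\big\|\mathbb E[\vartheta_j|\mathcal G]\big\|,\qquad\varepsilon_j=4\mathbb E[\Gamma_j|\mathcal G].$$

**Lemma 3.2.** *For admissible $p$, we have $\|\Xi_j\|_p\le C\sqrt{\lambda+p}$. Moreover, there is $Y_j\le\Delta_j$ with $|Y_j|\le2+4\Gamma_j$ and*

$$\mathbb E[Y_j|\mathcal G]\ge\Big(\frac1{\chi_j}-\chi_j\varepsilon_j\Big)\frac{v_j^2}{1+v_j^2}-\sqrt{\frac{\chi_j}{d_j}}\;\Xi_j\,\frac{r_j}{1+r_j^2}.\tag{16}$$

*Proof.* If $c_j^2>1/2$, the moment bound follows from (14). Otherwise, condition on all the $M_k$ and put

$$\rho_k=(d_k-\lambda-2)\frac{M_k^{-1/2}\vartheta_k}{1-\|\vartheta_k\|^2},\qquad V_j=\sum_{k\ne j}c_k\rho_k.$$

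Let $\Phi$ be smooth with compact support. Integration by parts in $\vartheta_j$, and then in each $\vartheta_k$ with $k\neq j$, gives

$$\mathbb E[\vartheta_j\Phi(\beta)]=\frac{c_jM_j^{1/2}}{d_j-\lambda}\,\mathbb E\big[(1-\|\vartheta_j\|^2)\nabla\Phi(\beta)\big],$$

$$\mathbb E[V_j\Phi(\beta)|\vartheta_j]=(1-c_j^2)\,\mathbb E[\nabla\Phi(\beta)|\vartheta_j].$$

Combining the two identities yields

$$\mathbb E[\vartheta_j|\mathcal G]=\frac{c_jM_j^{1/2}}{(1-c_j^2)(d_j-\lambda)}\,\mathbb E\big[(1-\|\vartheta_j\|^2)V_j\,\big|\,\mathcal G\big].$$

We now drop the conditioning on the $M_k$. Since $\chi_j$ and $V_j$ are independent, $\|\Xi_j\|_p\le C\|V_j\|_p$.

Let $G\sim\mathcal N(0,I_\lambda)$. The $\rho_k$ are independent and rotation invariant. For even $l\le p$, (14) gives $\|\rho_k\|_l\le C\sqrt{\lambda+l}\le C\|G\|_l$. Hence $\mathbb E\langle\rho_k,e\rangle^l\le C^l\,\mathbb E\langle G,e\rangle^l$ for every unit vector $e$, and odd moments vanish. The multinomial expansion and $\sum_kc_k^2=1$ give $\mathbb E\langle V_j,e\rangle^p\le C^p\,\mathbb E\langle G,e\rangle^p$. Averaging over $e$ proves $\|V_j\|_p\le C\sqrt{\lambda+p}$.

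For (16), put $u=M_j^{1/2}y/\|x_j\|$, $Q=\|u\|^2$ and $\xi=2\langle\vartheta_j,u\rangle/(1+Q)$. Then

$$\Delta_j=\ln(1+Q)+\ln(1+\xi),\qquad|\xi|\le\|\vartheta_j\|,\qquad\xi^2\le4\|\vartheta_j\|^2\frac Q{1+Q}.$$

From $\ln(1+Q)\ge Q/(1+Q)$ and $\ln(1+\xi)\ge\xi-\xi^2/(2-2|\xi|)$, we obtain

$$\Delta_j\ge Y_j:=(1-4\Gamma_j)\frac Q{1+Q}+\xi.$$

The vector $u$ is $\mathcal G$-measurable, and $Q/v_j^2\in[1/\chi_j,\chi_j]$ when $y\ne0$. Thus $Q/(1+Q)$ is within a factor $\chi_j$ of $v_j^2/(1+v_j^2)$. Likewise, $\sqrt Q/(1+Q)\le\sqrt{\chi_j}\,v_j/(1+v_j^2)$. Taking conditional expectations and using $r_j\le v_j$ gives (16). □

### 3.2 Upper Bounds on the Convergence Rate

A step that makes progress on small eigenvalues adds noise on larger ones. The following weights balance the two effects. Let $J=\lceil L\rceil$ and $0<\delta\le1/12$. With $\Pi_j=\sum_{k\ge j}\pi_k$, define

$$\pi_J=1,\qquad\pi_j=12\delta\,\Pi_{j+1}\ \ (1\le j<J),\qquad\pi_0=\Pi_1,\qquad\omega_j=\pi_j/a_j.$$

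Then $\pi_0\le e^{12\delta J}$ and $\Omega\ge\omega_J=K$.

**Lemma 3.3.** *Let $h\ge0$, $r_j=ha_j\sqrt{d_j}$ and $0\le b_j\le\delta\sqrt d$. Put $\psi_j=(r_j^2-b_jr_j/\sqrt{d_j})/(1+r_j^2)$. Then*

$$\sum_j\omega_j\psi_j\ge-\frac1{d_0}\sum_j\pi_jb_j^2.$$

*Proof.* If $r_0\le1$, the sum is at least $\pi_0d_0h^2/2-h\sum_j\pi_jb_j$. We minimize over $h$ and apply the Cauchy–Schwarz inequality with $\sum_j\pi_j=2\pi_0$.

Otherwise, let $j$ be the largest index with $r_j>1$. The $r_k$ decrease, so $\psi_k\ge1/4$ for all $k\le j$. If $j<J$, then $ha_j\sqrt d\le3r_{j+1}\le3$. The terms with $k>j$ therefore sum to at least

$$-h\delta\sqrt d\,\Pi_{j+1}\ge-3\delta\,\Pi_{j+1}/a_j\ge-\omega_j/4.$$

The whole sum is nonnegative in this case. □

**Theorem 3.4.** *The following bounds hold:*

1. *if $(\lambda+L)L\le cn$, then $\mathrm{CR}^{\rm cond}\le Ce^{C\Theta(\lambda+L)}/(nK)$;*
2. *if $\lambda L\le cn$, then $\mathrm{CR}^{\rm unc}\le Ce^{C\Theta(\lambda)}/(nK)$;*
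3. *if $\lambda+L\le cn$, then $\mathrm{CR}^{\rm mon}\le C/(nK)$.*

*In each case, on one staircase function, the bound holds almost surely for the upper limit of (2) under every rule of the class.*

*Proof.* 1. Take $J=\lceil L\rceil$ and the admissible exponent $p=2\lceil3L\rceil$. Let $E\in\mathcal G$ be the event that, for all $j$,

$$\chi_j\le C,\qquad\varepsilon_j\le C(\lambda+p)/d,\qquad\Xi_j\le C\sqrt{\lambda+p}.$$

Markov's inequality gives $\mathbb P(E^c)\le3(J+1)e^{-p}\le CK^{-4}$. As $(\lambda+L)/d$ is small, (16) gives $\mathbb E[Y_j|\mathcal G]\ge c\psi_j$ on $E$, with $b_j=C\Xi_j$. Lemma 3.3 applies with $\delta=C\sqrt{(\lambda+L)/d}$.

Set $Y=\sum_j\omega_jY_j$ on $E$. Off $E$, set $Y=-\sum_j\omega_j\Gamma_j$, as (15) allows. The moment bounds for $p=2$ give $\mathbb E\,\Xi_j^2\le C\lambda$ and $\|\Gamma_j\|_2\le C\lambda/d$. Hence

$$\mathbb EY\ge-C\pi_0\frac\lambda n-C\Omega\frac\lambda{dK^2}.$$

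We have $\delta J\le C\Theta(\lambda+L)$ and $dK\ge cn$. Lemma 3.1 concludes.

2. Take again $J=\lceil L\rceil$. Now $v_j$ and $r_j$ are $\mathcal F_t$-measurable, so we can average (16) directly. As $\lambda/d$ is small, the bounds for $p=2$ give

$$\mathbb E[1/\chi_j-\chi_j\varepsilon_j]\ge c,\qquad\mathbb E[\sqrt{\chi_j}\,\Xi_j]\le C\sqrt\lambda.$$

Thus $\mathbb EY_j\ge c\psi_j$ with $b_j=C\sqrt\lambda$. We apply Lemma 3.3 with $\delta=C\sqrt{\lambda/d}$, and then Lemma 3.1.

3. Take $J=1$, $\omega_0=0$, $\omega_1=1$, and define $E$ and $Y$ as in part 1. Monotonicity implies $y^\top M_0y\le2\|g\|\|\beta\|\|y\|$. On $E$ this gives $r_1\le C\|\beta\|/(K\sqrt n)$. By (16), $\mathbb E[Y_1|\mathcal G]\ge-C\,\Xi_1\|\beta\|/(nK)$ there. Since $\beta\sim\mathcal N(0,I_\lambda)$, we obtain $\mathbb EY\ge-C\lambda/(nK)$, and Lemma 3.1 concludes. □

## 4 THE SQUARE ROOT BARRIER

Part 1 of Theorem 3.4 does not apply when $n\ll L^2$. To show that the exponent in (12) is optimal for small populations, we use a finer staircase, with $J=\lfloor cn/\lambda\rfloor$. We assume that $\lambda L\ln n/n$ is below a small absolute constant, and set

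$$\gamma=\frac12-C\frac{L\ln n}J\ge\frac14,\qquad\Psi(u)=\ln\max\Big\{|1-u|,\frac{|u|}{5\sqrt n}\Big\}.$$

**Lemma 4.1.** *If the constant in $\gamma$ is large enough, then for all $h\in\mathbb R$ and $0\le i\le J$,*

$$\sum_{j=i+1}^Ja_j^{-\gamma}\Psi(ha_j)\ge-CJa_i^{-\gamma}.$$

*Proof.* All terms are nonnegative unless $0<h\le2K$, which we assume. Put $s=L/J$ and extend $a_j=e^{-js}$ to $j\in\mathbb Z$.

The function $u^{-\gamma}\Psi(u)$ has variation at most $C$ on $(0,1/2]$ and on $[2,\infty)$. On $[1/2,2]$ its variation is at most $C\ln n$. We compare a Riemann sum in $\ln u$ with the integral and use a classical Mellin transform:

$$s\sum_{j\in\mathbb Z}(ha_j)^{-\gamma}\Psi(ha_j)\ge\int_0^\infty\frac{\ln|1-u|}{u^{1+\gamma}}\,du-Cs\ln n=\frac\pi\gamma\cot(\pi\gamma)-Cs\ln n\ge0.$$

The terms with $j>J$ are nonpositive, so removing them increases the sum. For $j\le i$ we have $\Psi(ha_j)\le\ln(3K)+(i-j)s$. Hence $\sum_{j\le i}a_j^{-\gamma}\Psi(ha_j)\le Ca_i^{-\gamma}L/s=CJa_i^{-\gamma}$. □

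**Theorem 4.2.** *If $\lambda L\ln n\le cn$, then*

$$\mathrm{CR}^{\rm cond}\le Cn^3K^{-1/2+C\lambda L\ln n/n}.$$

*Proof.* We apply Lemma 3.1 with $\omega_0=0$ and $\omega_j=a_j^{-\gamma}$ for $j\ge1$, so that $K^\gamma\le\Omega\le J\sqrt K$. Let $E$ be the event that the matrix formed by $U_1,\dots,U_J$ has norm at most $5\sqrt n$. Then $\mathbb P(E^c)\le e^{-4n}\le K^{-4}$.

*Erasing the curvature information.* Choose a basis of the top eigenspace whose first vector is parallel to $x_0$. Rows $2,\dots,\lambda+2$ of $U_0$ do not enter $\beta$. Their Gram matrix $W$ has density proportional to $e^{-\operatorname{tr}W/2}$ on the positive definite cone. Comparing densities shows that, for $0\preceq A\preceq\epsilon I_\lambda$,

$$\operatorname{law}(W+A)\ge e^{-\lambda\epsilon/2}\operatorname{law}(W+\epsilon I_\lambda).\tag{17}$$

Thus $\operatorname{law}(W+A)$ is a mixture in which one component, of weight $e^{-\lambda\epsilon/2}$, does not depend on $A$.

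On $E$ we have $a_jM_j\preceq\epsilon_jI_\lambda$ with $\epsilon_j=25na_j$. Put $p_j=e^{-\lambda\epsilon_j/2}$ for $j\geq1$ and $p_0=0$. We apply (17) for $j=J,J-1,\dots,1$, each time to the component in which all previous terms were erased. Given $U_1,\dots,U_J$ in $E$, this yields

$$\operatorname{law}\Big(W+\sum_{j\ge1}a_jM_j\Big)=\sum_{i=0}^J\Big((1-p_i)\prod_{j>i}p_j\Big)\mathsf K_i,\tag{18}$$

where the probability measure $\mathsf K_i$ depends only on $U_1,\dots,U_i$. Extend these kernels arbitrarily where they are undefined.

Draw an independent index $I$ with the probabilities in (18), and then draw $\tilde M$ from $\mathsf K_I$. We can couple $W$ so that $\tilde M=W+\sum_{j\ge1}a_jM_j$ on $E$. Moreover,

$$\mathbb E\,a_I^{-\gamma}\le1+\sum_{j\ge1}a_j^{-\gamma}\lambda\epsilon_j/2\le Cn\lambda J.\tag{19}$$

Let $g'=(g_j)_{j>I}$ and $b'=\sum_{j>I}U_j^\top g_j$. Let $\mathcal D$ be generated by the past, $I$, $\tilde M$, $b'$, $U_1,\dots,U_I$ and the other rows of $U_0$. Let $\tilde y$ be the vector in (13) computed with $\tilde M$ in place of $W+\sum_{j\ge1}a_jM_j$, and replace it by zero if $\|b'\|>5\sqrt n\|g'\|$. Then $\tilde y$ is $\mathcal D$-measurable and equals $y$ on $E$. Write $\tilde\Delta_j$ for the corresponding increments.

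*The eigenspaces $j>I$.* Given $\mathcal D$, the matrices $(U_j)_{j>I}$ are standard Gaussian conditioned only on $b'$. Put $h=-\langle b',\tilde y\rangle/\|g'\|^2$. Then $U_j\tilde y$ is Gaussian with mean $-ha_jx_j$ and covariance $\|\tilde y\|^2(I_d-g_jg_j^\top/\|g'\|^2)$. Therefore

$$\tilde\Delta_j=\ln\Big((1-ha_j+u_js_j\mathcal N_1)^2+u_j^2\sum_{l=2}^d\mathcal N_l^2\Big),$$

with independent standard normal $\mathcal N_l$, some $s_j\in[0,1]$, and

$$u_j=\|\tilde y\|/\|x_j\|\ge|h|a_j/(5\sqrt n).$$

The argument of the logarithm is at least $|1-ha_j+u_js_j(\mathcal N_1+\mathrm i\mathcal N_2)|^2$. By subharmonicity of $\ln|\cdot|$, the conditional mean of $\tilde\Delta_j$ is at least $2\ln|1-ha_j|$. It is also at least $2\ln u_j$, because $\mathbb E\ln(\mathcal N_2^2+\mathcal N_3^2)>0$. Hence

$$\mathbb E[\tilde\Delta_j|\mathcal D]\ge2\Psi(ha_j).$$

The Gaussian Poincaré inequality bounds the conditional variance by $4/(d-3)$. So $Z=\sum_{j>I}\omega_j(\tilde\Delta_j-\mathbb E[\tilde\Delta_j|\mathcal D])$ is centered, with $\|Z\|_2\le C\Omega$.

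*Conclusion.* By Lemma 4.1 and (15), $\sum_j\omega_j\Delta_j$ is at least

$$Y=\mathbf 1_E\Big(Z-CJa_I^{-\gamma}-\sum_{j\le I}\omega_j\Gamma_j\Big)-\mathbf 1_{E^c}\sum_j\omega_j\Gamma_j,$$

which has a uniformly bounded second moment. The terms $\mathbf 1_EZ$ and $\mathbf 1_{E^c}\sum_j\omega_j\Gamma_j$ have means of absolute value at most $C\Omega\,\mathbb P(E^c)^{1/2}\le CJ$. As $I$ is independent of $\Gamma_1,\dots,\Gamma_J$, (19) gives $\mathbb EY\ge-Cn\lambda J^2$. Lemma 3.1 bounds the rate by $CnJ^2K^{-\gamma}$. □

**Corollary 4.3.** *Assume (A1) and let $K\to\infty$, with $n$ and $\lambda$ depending on $K$.*

1. *If $\lambda L\ln n=o(n)$ and $n=o(L^2)$, then*
$$\mathrm{CR}^{\rm cond}=K^{-1/2+o(1)},\qquad\mathrm{CR}^{\rm unc}=K^{-1+o(1)},\qquad\mathrm{CR}^{\rm mon}=K^{-1+o(1)}.$$
2. *If $\lambda$ is fixed and $n=\lceil L^p\rceil$ with $p>1$ fixed, then $\mathrm{CR}^{\rm cond}/\mathrm{CR}^{\rm unc}$ stays bounded if and only if $p\ge4$.*

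*Proof.* In part 1 we have $n=K^{o(1)}$ and $\Theta(\lambda)=o(L)$. The claims follow from Theorems 2.5, 3.4 and 4.2.

In part 2, $\Theta(\lambda+L)$ has order $L^{2-p/2}$ and $\Theta(\lambda)$ has order $L^{(3-p)/2}$. For $p\ge4$, both rates have order $1/(nK)$. For $1<p<4$, the quantity $\min\{\Theta(\lambda+L),L\}$ tends to infinity and dominates $\Theta(\lambda)$. We conclude with (11) and part 2 of Theorem 3.4. □

## 5 SUMMARY AND DISCUSSION

We have compared three ways of choosing the learning rate of the isotropic $(\mu/\mu,\lambda)$-ES in the worst case over convex quadratics. When $n\ge C(\lambda+L)L^3$, no conditioned rule improves on perfect line search by more than a constant factor. This agrees with the modest gains observed on the sphere in [12].

For small populations and larger condition numbers, the information on the line becomes valuable. It acts like $\ln K$ additional offspring, and in the range of part 1 of Corollary 4.3 it halves the exponent of $K$. To benefit from it, a rule must sometimes accept an increase of $f$. Our rule uses the line only to decide *when* to take a long step.

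The upper bounds for conditioned and monotone rules use only (13) and, for the latter, monotonicity. They therefore also cover negative, adaptive or value-based weights, and exact minimization over the span of the samples.

The rules of Section 2 are conceptual. They use the gradient norm, the spectrum of $H$ and a small step-size factor $\alpha$. We have not optimized the constants and claim no gain at practical problem sizes. The sharp constant in front of $\Theta$, the exponent when $n$ is of order $L^2$, and the behavior beyond quadratic functions remain open.

## REFERENCES

[1] N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. In *ICML*, 2021.

[2] Y. Akimoto, A. Auger, and N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. *Theoretical Computer Science*, 832:42–67, 2020.

[3] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

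[4] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 72(2), 2025. See also the overview [8].

[5] O. Axelsson and P. S. Vassilevski. Algebraic multilevel preconditioning methods I. *Numerische Mathematik*, 56:157–177, 1989.

[6] L. Bai, Y. Zeng, and B. Zhou. Generalization of silver stepsize schedule to stochastic optimization. arXiv:2511.21917, 2025.

[7] L. Bai and B. Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035, 2026.

[8] J. M. Altschuler and P. A. Parrilo. Stepsize hedging: An alternative mechanism for accelerating gradient descent. arXiv:2605.31386, 2026.

[9] H.-G. Beyer. Mutate large, but inherit small! On the analysis of rescaled mutations in $(\tilde1,\tilde\lambda)$-ES with noisy fitness data. In *PPSN*, pages 109–118, 1998.

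[10] K. Bogdan, W. Hansen, and T. Jakubowski. Time-dependent Schrödinger perturbations of transition densities. *Studia Mathematica*, 189:235–254, 2008.

[11] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

[12] A. Gissler, A. Auger, and N. Hansen. Learning rate adaptation by line search in evolution strategies with recombination. In *GECCO*, 2022.

[13] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53(2):217–288, 2011.

[14] J. Jägersküpper. How the (1+1) ES using isotropic mutations minimizes positive definite quadratic forms. *Theoretical Computer Science*, 361(1):38–56, 2006.

[15] J. Jägersküpper. Lower bounds for hit-and-run direct search. In *Stochastic Algorithms: Foundations and Applications*, pages 118–129, 2007.

[16] V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Computational Mathematics and Mathematical Physics*, 11(2):155–170, 1971.

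[17] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions. In *GECCO*, 2021.

[18] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

[19] I. Rechenberg. *Evolutionsstrategie '94*. Frommann-Holzboog, 1994.

[20] S. U. Stich, C. L. Müller, and B. Gärtner. Optimization of convex functions with random pursuit. *SIAM Journal on Optimization*, 23(2):1284–1309, 2013.

[21] A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[22] H. Ye. Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithms on smooth functions. arXiv:2512.16200, 2025.

[23] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32:243–255, 1953.
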